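# Keeping a Constant Fraction of the Treewidth Can Require Degree $k^{\Omega(1/\log\log k)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Chekuri and Ene for node-disjoint paths with constant congestion passes to a subgraph of poly-logarithmic degree and then embeds an expander using the cut-matching game. We prove limits on both steps.

We construct graphs of treewidth $k$ in which every subgraph of maximum degree $\Delta\ge2$ has treewidth $O\big(k\sqrt{\log\Delta\cdot\log\log k/\log k}\big)$. The same bound holds for graphs of degree $\Delta$ embedded with constant node congestion. Thus poly-logarithmic degree costs a factor of $(\log k)^{1/2-o(1)}$, and a constant loss requires degree $k^{\Omega(1/\log\log k)}$. Conversely, degree $O(\log^2k)$ always suffices for a loss of $O(\sqrt{\log k})$. For graphs whose treewidth is linear in their number of nodes, degree $k^{\varepsilon}$ suffices for a constant loss.

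We also show that forcing a sufficiently small constant *node* expansion in the cut-matching game on $n$ nodes takes between $2^{\Omega(\sqrt{\log n/\log\log n})}$ and $2^{\sqrt{\log n}}$ rounds. Our positive results are existential.

## 1 Introduction

This paper studies how much treewidth is lost when the degree of a graph is reduced. For an undirected graph $G$, let $\mathrm{tw}_\Delta(G)$ be the largest treewidth of a subgraph of $G$ with maximum degree at most $\Delta$. We call $\mathrm{tw}(G)/\mathrm{tw}_\Delta(G)$ the *loss* at degree $\Delta$. Up to constants, this is also the factor by which the largest node-well-linked set shrinks.

The question arises from the work of Chekuri and Ene [6] on Maximum Node Disjoint Paths (MNDP). They gave a poly-logarithmic approximation with constant congestion, by showing that every graph of treewidth $k$ hosts an expander on $k/\mathrm{poly}\log k$ nodes with constant node congestion. Their proof converts between edge and node connectivity at a cost polynomial in the degree. They therefore first reduce the degree to $O(\log n)$, or with more work to $O(\log^2k)$.

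Chekuri and Chuzhoy [5] later obtained a poly-logarithmic loss at degree 3, and such a reduction is also used in proving the excluded grid theorem [7]. One might hope that a degree as generous as $\mathrm{poly}\log k$ makes the loss constant. Our main result shows that even far larger degrees do not.

**Theorem 1.1.** *For every sufficiently large $n$ there is an $n$-node graph $G_n$ of treewidth $k\ge n/5$ such that, for every $\Delta\ge2$,*
$$\mathrm{tw}_\Delta(G_n)=O\left(k\sqrt{\frac{\log\Delta\cdot\log\log k}{\log k}}\right).$$

At the degrees used in [6] the loss is $\Omega(\sqrt{\log k}/\log\log k)$. To keep an $\varepsilon$ fraction of the treewidth one needs degree $k^{\Omega(\varepsilon^2/\log\log k)}$. We know of no earlier super-constant lower bound for any $\Delta\ge\log n$. The usual example separating node expansion from edge expansion is the hypercube [9, 18], whose own degree is only $\log n$.

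Contractions and congestion do not help. A *model* of $H$ in $G$ with congestion $c$ assigns a connected subgraph $C_a\subseteq G$ to each $a\in V(H)$, subject to two conditions. Each node of $G$ lies in at most $c$ of these subgraphs, and for each $ab\in E(H)$ the subgraphs $C_a,C_b$ intersect or are joined by an edge. The embedding of [6] gives a model with $c=47$ of a graph of degree $O(\log^2k)$.

The *node expansion* of $H$ is the minimum of $|N(S)|/|S|$ over $0<|S|\le|V(H)|/2$. Here $N(S)$ is the set of nodes outside $S$ that have a neighbor in $S$.

**Corollary 1.2.** *Suppose that $H$ has maximum degree at most $\Delta\ge2$, node expansion $\alpha$, and a model in $G_n$ with congestion $c$. Then both $\mathrm{tw}(H)$ and $\alpha|V(H)|$ are $O\big(ck\sqrt{\log(c\Delta)\log\log k/\log k}\big)$.*

The next theorem shows that Theorem 1.1 is close to the truth at both ends of the range of $\Delta$. At the upper end we prove this only when the treewidth is close to linear, as it is for $G_n$.

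**Theorem 1.3.** *Let $G$ have $n$ nodes and treewidth $k\ge2$.*

*(a) $G$ has a subgraph of maximum degree $O(\log^2k)$ and treewidth $\Omega(k/\sqrt{\log k})$.*

*(b) There is an absolute constant $C$ such that, if $(C\frac nk\log n)^{16}\le\Delta\le n$, then $\mathrm{tw}_\Delta(G)=\Omega\big(\frac{k^2}{n}\cdot\frac{\log\Delta}{\log n}\big)$.*

**The cut-matching game and node expansion:** The expander in [6] is built by the game of Khandekar, Rao and Vazirani [14]. In each round a cut player bisects a set of $n$ nodes, and a matching player adds a perfect matching across the bisection. In $O(\log^2n)$ rounds the cut player can force edge expansion $\Omega(\log n)$ [18], which implies node expansion $\Omega(1/\log n)$. For node-disjoint routing it is natural to play directly for constant node expansion. We determine the number of rounds this takes, up to a factor of $O(\sqrt{\log\log n})$ in the exponent.

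**Theorem 1.4.** *Consider the game with $T$ rounds on $n$ nodes, where $n$ is even and sufficiently large.*

*(a) If $T\ge\log n$, the matching player can keep the node expansion at $O\big(\log T\cdot\sqrt{\log\log n/\log n}\big)$.*

*(b) If $\log^{60}n\le T\le2^{\sqrt{\log n}}$, the cut player can force node expansion $\Omega(\log^2T/\log n)$.*

The cut player in (b) and the constructions in Theorem 1.3 are not claimed to run in polynomial time. Our lower bounds concern the structural steps of [6]. They do not improve the known hardness or integrality gap for MNDP itself [1].

### 1.1 Overview of the Proofs and Technical Contribution

**Points on a sphere:** We spread $n$ points over the unit sphere in dimension $d=\Theta(\log n/\log\log n)$ and join those at distance $O(1/\sqrt d)$. By concentration of measure, any two large sets are adjacent, so the treewidth is linear. However, a random hyperplane separates a node from one of $\Delta$ prescribed neighbors with probability only $O(\sqrt{\log\Delta/d})$. This bounds the size of every well-linked set in every subgraph of degree $\Delta$.

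Graphs of this kind go back to Bollobás and Erdős [4]. The $\sqrt{\log\Delta}$ behavior of Gaussian node boundaries appears in the work of Louis, Raghavendra and Vempala [15] on the hardness of node expansion. Our matching player greedily pairs the closest points. This strategy is due to Sherman [19], who used it to bound the spectral gap.

**Combining separators:** For the positive results, consider a distribution on the small separators of the current subgraph. Call two nodes *close* if they lie on opposite sides with probability at most $\delta$. We sample $t$ separators and add their sign vectors with random signs. The sum spreads the nodes over a range of about $\sqrt t$. If $t\le\delta^{-1/2}$, only $O(\log n/\log(1/\delta))$ of the samples put any close pair on opposite sides. This forces many edges between nodes that are not close.

In the game, even the nodes in the far tail of the sum must be matched. This gains a second factor of $\log T$, and it explains why the game has a smaller threshold than degree reduction.

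**Measuring progress:** There are exponentially many separators, so counting the survivors would give too many rounds. We track a von Neumann entropy instead, which starts at $O(\log n)$. This is a form of the matrix multiplicative weights analysis [2].

**Other Related Work:** Orecchia et al. [18] proved that the matching player can hold the edge expansion to $O(T/\sqrt{\log n})$. This gives no information on node expansion once $T\ge\sqrt{\log n}$. Ebrahimnejad and Oveis Gharan [8] construct node expanders on which no reweighted random walk mixes quickly. A recent preprint [17] gives an integrality gap of nearly $\sqrt{\log n}$ for uniform sparsest cut. These two results concern weighted edges, whereas a node in a separator has unit cost however many edges it covers.

**Organization:** Section 2 collects definitions and known tools. Section 3 derives the results above from three technical theorems, which are proved in Sections 4 and 5.

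## 2 Preliminaries and Setup

We write $\log$ for the logarithm to base 2. All implicit constants are absolute.

**Splits:** A *split* of a set $U$ is a function $f:U\to\{-1,0,1\}$, and its *order* is $|f^{-1}(0)|$. It is *balanced* for $X\subseteq U$ if it takes each of the values $1$ and $-1$ on at least $|X|/8$ nodes of $X$. It *breaks* the pair $uv$ if $f(u)f(v)=-1$. For a matching $M$, let $\mathrm{br}(f,M)$ be the number of edges of $M$ that $f$ breaks.

**Well-linked sets:** A set $X$ is *well-linked* if any disjoint $A,B\subseteq X$ with $|A|=|B|$ are joined by $|A|$ node-disjoint paths. We use two standard facts; see [12].

**Theorem 2.1.** *Every graph $H$ has a well-linked set of size $\lceil\mathrm{tw}(H)/4\rceil$. For every $X\subseteq V(H)$ there is a set $Z$ of at most $\mathrm{tw}(H)+1$ nodes such that each component of $H-Z$ contains at most $|X|/2$ nodes of $X$.*

**Lemma 2.2.** *If $\mathrm{tw}(H)+1\le|X|/4$, then some split of $V(H)$ of order at most $\mathrm{tw}(H)+1$ is balanced for $X$ and breaks no edge of $H$.*

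**Proof:** Assign $0$ to the set $Z$ of Theorem 2.1. Assign $1$ to components of $H-Z$, one at a time, until they contain at least $|X|/8$ nodes of $X$. They then contain at most $5|X|/8$ such nodes. Assign $-1$ to the other components, which contain at least $|X|/8$ nodes of $X$. □

**The sphere:** We equip the unit sphere $S^{d-1}\subset\mathbb R^d$ with the Euclidean distance and the uniform probability measure.

**Lemma 2.3** ([10])**.** *There is a constant $C_0$ such that, for $0<r<1$, the sphere $S^{d-1}$ can be partitioned into at most $(C_0/r)^d$ cells of equal measure and diameter at most $r$.*

**Lemma 2.4** (Lévy; see [16, Chapter 14])**.** *If two measurable subsets of $S^{d-1}$ are at distance greater than $2r$, then one of them has measure at most $2e^{-dr^2/2}$.*

**Well-separated sets:** We use the structure theorem of Arora, Rao and Vazirani only for convex combinations of cuts.

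**Theorem 2.5** ([3])**.** *There is a constant $c_1>0$ with the following property. Let $|X|=h\ge2$, and let $f$ be a random split of $X$ that is always balanced for $X$ and of order zero. Then there are disjoint $A,B\subseteq X$ with $|A|=|B|\ge c_1h$ such that each pair in $A\times B$ is broken with probability at least $c_1/\sqrt{\log h}$.*

## 3 The Examples and the Complementary Constructions

### 3.1 Lower bounds from points on a sphere

Given unit vectors $x_v\in\mathbb R^d$, a vector $g$ and a node set $W$, let $W^+=\{v\in W:\langle g,x_v\rangle\ge0\}$ and $W^-=W\setminus W^+$. The following theorem is proved in Section 4.

**Theorem 3.1.** *Let $V$ be a set of $n$ nodes, with $n$ sufficiently large. There are $d=\Theta(\log n/\log\log n)$ and unit vectors $x_v\in\mathbb R^d$, $v\in V$, with the following properties.*

*(i) If $A,B\subseteq V$ both have at least $\varepsilon n>0$ nodes, then some $u\in A$ and $v\in B$ satisfy $\|x_u-x_v\|\le5\sqrt{\ln(8/\varepsilon)/d}$.*

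*(ii) If $|W|\ge8ne^{-d/100}$ and $g$ is a standard Gaussian vector, then $\mathbb E\min(|W^+|,|W^-|)\ge|W|/12$.*

**Proof of Theorem 1.1:** Let $\rho=11/\sqrt d\le1$. The graph $G_n$ joins distinct nodes $u,v$ whenever $\|x_u-x_v\|\le\rho$. Since $5\sqrt{\ln64}<11$, property (i) gives an edge between any two disjoint sets of size at least $n/8$. Lemma 2.2 with $X=V$ then shows that $k+1>n/4$.

Let $H\subseteq G_n$ have maximum degree at most $\Delta$. Let $W$ be well-linked in $H$, with $|W|\ge\mathrm{tw}(H)/4$. It suffices to prove that $|W|=O(n\sqrt{\log\Delta/d})$, so we may assume that $|W|\ge8ne^{-d/100}$.

Draw a standard Gaussian vector $g$. Let $Z$ be the set of endpoints of the edges of $H$ between $V^+$ and $V^-$. Every $W^+$-$W^-$ path in $H$ meets $Z$, so $|Z|\ge\min(|W^+|,|W^-|)$. By (ii), $\mathbb E|Z|\ge|W|/12$.

Fix a node $v$. For each neighbor $u$ of $v$ in $H$, write $x_u=\beta_ux_v+y_u$ with $y_u\perp x_v$. Then $\beta_u\ge1/2$ and $\|y_u\|\le\rho$. If $v\in Z$, then
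$$|\langle g,x_v\rangle|\le2\max_u|\langle g,y_u\rangle|.$$
The two sides are independent, and the left side has density at most 1. The expected maximum of the absolute values of $\Delta$ centered Gaussians of variance at most $\rho^2$ is at most $\rho\sqrt{2\ln(2\Delta)}$. Hence $\Pr[v\in Z]\le2\rho\sqrt{2\ln(2\Delta)}$. Summing over $v$ gives $|W|\le24\rho n\sqrt{2\ln(2\Delta)}$. □

**Proof of Corollary 1.2:** For each $ab\in E(H)$, choose a witness: a common node of $C_a$ and $C_b$, or an edge between them. Mark its node in $C_a$ and its node in $C_b$. Replace each $C_a$ by a minimal nonempty tree containing its at most $\Delta$ marks. Let $G'$ be the union of the trees and the witness edges.

Consider $v\in C_a$. Each edge of $C_a$ at $v$ leads to a different mark away from $v$. Each witness edge that attaches to $C_a$ at $v$ accounts for a mark at $v$. Thus $C_a$ contributes at most $\Delta$ edges at $v$, and $G'$ has maximum degree at most $c\Delta$.

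In a tree decomposition of $G'$, replace each bag by the set of nodes $a$ for which $C_a$ meets it. This is a tree decomposition of $H$, so $\mathrm{tw}(H)+1\le c(\mathrm{tw}(G')+1)$. Theorem 1.1 now gives the first bound.

For the second, let $h=|V(H)|$. If $\mathrm{tw}(H)+1\le h/4$, the smaller side of the split in Lemma 2.2 shows that $\mathrm{tw}(H)+1\ge\alpha h/8$. Otherwise the same inequality holds because $\alpha\le2$. □

**Proof of Theorem 1.4(a):** Use the vectors of Theorem 3.1. In each round, the matching player repeatedly matches a closest pair of unmatched nodes on opposite sides of the bisection. By (i), the edge chosen when $j$ nodes remain on each side has length at most $5\sqrt{\lambda_j/d}$, where $\lambda_j=\ln(8n/j)$.

Let $q=\ln(Td)$ and $\eta=8q/\sqrt d$. Since $q=O(\log T)$, it suffices to show that the final node expansion is at most $48\eta$. The expansion is at most 1, so we may assume that $\eta\le1/48$.

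After the game, draw a standard Gaussian vector $g$. Call an edge $uv$ *stretched* if $|\langle g,x_u-x_v\rangle|>\eta$. The edge with index $j$ is stretched with probability at most
$$2\exp\left(-\frac{\eta^2d}{50\lambda_j}\right)\le2e^{-q^2/\lambda_j}.$$
This is at most $2e^{-q}$ when $\lambda_j\le q$, and fewer than $8ne^{-q}$ indices have $\lambda_j>q$. Each round therefore contributes at most $9ne^{-q}$ stretched edges in expectation.

Let $Z$ consist of the endpoints of the stretched edges and the nodes $v$ with $|\langle g,x_v\rangle|\le\eta$. Then $\mathbb E|Z|\le18n/d+\eta n<2\eta n$. By (ii), there is a choice of $g$ with $|Z|<24\eta|S_0|$, where $S_0$ is the smaller of $V^+$ and $V^-$.

Put $S=S_0\setminus Z$, so that $|S|>|S_0|/2$. An edge from $S$ to $V\setminus S_0$ would be stretched, which is impossible since $S\cap Z=\emptyset$. Hence $N(S)\subseteq Z$ and $|N(S)|\le48\eta|S|$. □

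### 3.2 Eliminating small separators

We use two theorems, both proved in Section 5. The first bounds the number of rounds in a process that discards splits.

**Theorem 3.2.** *Let $U$ be a finite set. Each nonempty family $\mathcal F$ of splits of $U$ can be assigned a distribution $\mu(\mathcal F)$ on $\mathcal F$ so that the following holds. Let $\mathcal F_0\supseteq\dots\supseteq\mathcal F_R$ be nonempty, and let $\varepsilon>0$. Suppose that for each $i<R$ there is a matching $M_i$ on $U$ with*
$$\mathbb E_{f\sim\mu(\mathcal F_i)}\,\mathrm{br}(f,M_i)\ge\mathrm{br}(f',M_i)+\varepsilon|U|\qquad\text{for all }f'\in\mathcal F_{i+1}.$$
*Then $R\le\ln(3|U|)/(2\varepsilon^2)$.*

The second locates pairs that are broken often. Given a distribution on splits, a pair is *$\delta$-close* if it is broken with probability at most $\delta$.

**Theorem 3.3.** *Let $|V|=n$ and $\eta>0$, and let $X\subseteq V$ have size $h\ge1$. Consider a distribution on splits of $V$ that are balanced for $X$ and have order at most $\eta n$. Let $L,a,s$ be positive integers, put $t=64La^2$, and assume that $n^2(t\delta)^s<1$. Then there are functions $F:V\to\mathbb Z$ and $z:V\to\mathbb Z_{\ge0}$ with the following properties.*

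*(i) $\sum_vz(v)\le\eta tn$.*

*(ii) Every $\delta$-close pair satisfies $|F(u)-F(v)|\le z(u)+z(v)+2s$.*

*(iii) Call $v$ light if $z(v)\le256\eta tn/h$. At most $h/256$ nodes are not light. At least $22^{-L}h^2/128$ ordered pairs of light nodes of $X$ satisfy $F(u)-F(v)\ge La$.*

Part (a) of Theorem 1.3 needs only the first of these. It applies Theorem 2.5 to node-disjoint paths, as Feige, Hajiaghayi and Lee [9] do in rounding node separators.

**Proof of Theorem 1.3(a):** We may assume that $k$ is large. Let $X$ be well-linked in $G$ with $h=|X|=\lceil k/4\rceil$, and put $\kappa=c_1^2h/(2\sqrt{\log h})\le h/4$. Start with the family $\mathcal F$ of all splits of $X$ that are balanced and have order zero.

While $\mathcal F$ is nonempty, apply Theorem 2.5 to $\mu(\mathcal F)$ and join the resulting sets by node-disjoint paths. The pairs of endpoints form a matching $M$ with $\mathbb E\,\mathrm{br}(f,M)\ge2\kappa$. Discard every $f$ with $\mathrm{br}(f,M)>\kappa$. By Theorem 3.2 with $\varepsilon=\kappa/h$, the process ends within $O(\log^2h)$ rounds. Let $H$ be the spanning subgraph formed by all the chosen paths. It has maximum degree $O(\log^2k)$.

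Suppose that $\mathrm{tw}(H)+1\le\kappa$, and take the split $f$ given by Lemma 2.2. Restrict it to $X$ and change its zeros to $-1$, obtaining $f'$. A chosen path whose endpoints are broken by $f'$ must contain a zero of $f$. Each round has at most $\kappa$ such paths, so $f'$ was never discarded. This is a contradiction. □

**Proof of Theorem 1.3(b):** Take a well-linked set $X$ of size $h=\lceil k/4\rceil$. Set $L=1$, $\gamma=1/(22\cdot128)$, and
$$m=\lceil\gamma h/2\rceil,\quad\delta=\Delta^{-1/4},\quad s=\left\lceil\frac{24\log n}{\log\Delta}\right\rceil,\quad a=\left\lceil\frac{8sn}{m}\right\rceil,\quad t=64a^2,\quad\eta=\frac st.$$
We have $t=O((n/k)^2\log^2n)$, so $t\le\Delta^{1/8}$ if $C$ is large enough. Hence $n^2(t\delta)^s\le1/n$.

Start with the edgeless graph $H$ on $V(G)$. Let $\mathcal F$ be the family of splits that are balanced for $X$, have order at most $\eta n$, and break no edge of $H$. While $\mathcal F$ is nonempty, we add a matching to $H$ as follows.

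Apply Theorem 3.3 to $\mu(\mathcal F)$. Let $\theta_1$ and $\theta_2$ be the $m$-th smallest and the $m$-th largest values of $F$ on $X$, counted with multiplicity. At most $2(m-1)h<\gamma h^2$ ordered pairs have $F(u)>\theta_2$ or $F(v)<\theta_1$. By (iii), $\theta_2-\theta_1\ge a$. Since $X$ is well-linked, $G$ has $m$ node-disjoint paths from $\{F\le\theta_1\}$ to $\{F\ge\theta_2\}$.

If all edges of such a path $P$ are $\delta$-close, then (ii) gives $a\le2\sum_{v\in P}(z(v)+s)$. By (i), the number of these paths is at most
$$2(\eta tn+sn)/a=4sn/a\le m/2.$$
From each of the other paths take an edge that is not $\delta$-close, and add these edges to $H$. They form a matching $M$ with $\mathbb E\,\mathrm{br}(f,M)\ge\delta m/2$. The surviving splits break no edge of $M$.

Theorem 3.2 applies with $\varepsilon=\delta m/(2n)$. The process ends within $O(\Delta^{1/2}(n/k)^2\log n)$ rounds, which is at most $\Delta$ for large $C$. Thus $H$ has maximum degree at most $\Delta$. Since $\eta n\le h/4$ and no split survives, Lemma 2.2 gives
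$$\mathrm{tw}(H)+1>\eta n=\frac{sn}{64a^2}=\Omega\left(\frac{k^2\log\Delta}{n\log n}\right).$$
The hypothesis on $\Delta$ implies $k\ge Cn^{15/16}\log n$, so the additive 1 is negligible. □

**Remark 3.4.** Improving the degree bound $n^{\Omega(1/\log\log n)}$ for graphs of linear treewidth meets a familiar obstacle. Let $X$ be well-linked in $G$ with $|X|=h$, and suppose that $\mathrm{tw}_\Delta(G)+1\le h/16$. Given a spanning subgraph of maximum degree at most $\Delta$, take the split from Lemma 2.2. At least $h/16$ disjoint paths of $G$ join its two sides while avoiding its zeros, so it breaks a matching of that size.

Adding this matching and repeating produces $\Delta$ matchings of size $\Omega(h)$. No earlier matching has an edge between the two sides of a later one. This is an ordered variant of a Ruzsa–Szemerédi graph. For matchings of linear size, the best construction we know has $n^{\Omega(1/\log\log n)}$ matchings [11]. Like $G_n$, it uses nearly orthogonal directions.

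### 3.3 Forcing node expansion

**Proof of Theorem 1.4(b):** Set $X=V$ and
$$L=\left\lfloor\frac{\log T}{20}\right\rfloor,\quad\delta=4^{-L},\quad s=\left\lceil\frac{3\log n}{L}\right\rceil,\quad a=\left\lceil\frac{17s}{L}\right\rceil,\quad t=64La^2,\quad\eta=\frac{1}{2^{18}a}.$$
The bounds on $T$ give $a=O(\log n/L^2)$ and $t=O(\log^2n)\le2^L$. Hence $n^2(t\delta)^s\le1/n$ and $\eta=\Omega(\log^2T/\log n)$. Put $\gamma=22^{-L}/128$ and $D=La/4$.

Let $\mathcal F$ be the family of splits that are balanced for $V$, have order at most $\eta n$, and break no edge of the current graph. While $\mathcal F$ is nonempty, the cut player applies Theorem 3.3 to $\mu(\mathcal F)$. A $\delta$-close pair of light nodes satisfies
$$|F(u)-F(v)|\le512\eta t+2s\le La/8+2La/17<D.\tag{1}$$
Let $\theta_1$ and $\theta_2$ be the $\lceil0.45n\rceil$-th smallest and largest values of $F$. We choose disjoint sets $A,B$ of light nodes.

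- Suppose that $\theta_2-\theta_1\ge D$. Let $A$ be the light nodes with $F\ge\theta_2$, and $B$ those with $F\le\theta_1$. Both sets have at least $0.44n$ nodes.
- Suppose that $\theta_2-\theta_1<D$. Each of the at least $\gamma n^2$ pairs in Theorem 3.3(iii) has $F(u)\ge\theta_2+D$ or $F(v)\le\theta_1-D$. By symmetry, assume that the first alternative holds for at least half of them. Let $A$ be the light nodes with $F\ge\theta_2+D$, and $B$ those with $F\le\theta_2$. Then $|A|\ge\gamma n/2$ and $|B|\ge0.54n$.

If either set has more than $n/2$ nodes, shrink it to $n/2$. The cut player presents a bisection with $A$ on one side and $B$ on the other. Any perfect matching across it has at least $|A|+|B|-n/2\ge\gamma n/2$ edges between $A$ and $B$. By (1), none of them is $\delta$-close.

Theorem 3.2 applies with $\varepsilon=\gamma\delta/2=88^{-L}/256$. Since $88^2<2^{13}$, the family $\mathcal F$ is empty after $O(T^{13/20}\log n)\le T-1$ rounds.

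One further round handles small sets, following an idea of Khandekar et al. [13]. Let $Q$ be a largest set, possibly empty, with $|Q|\le3n/4$ and $|N(Q)|\le\eta|Q|$. Then $|Q|<n/8$, since otherwise $Q$, $N(Q)$ and the remaining nodes would define a member of $\mathcal F$. For nonempty $S\subseteq V\setminus Q$ with $|S|\le n/2$, the choice of $Q$ gives $|N(Q\cup S)|>\eta|Q|+\eta|S|$. Therefore
$$|N(S)\setminus Q|>\eta|S|.\tag{2}$$
The cut player now presents a bisection with all of $Q$ on one side, so that $Q$ is matched into $V\setminus Q$.

Let $0<|S|\le n/2$. If $|S\setminus Q|\ge|S|/3$, then (2) applied to $S\setminus Q$ gives $|N(S)|\ge\eta|S|/3$. Otherwise the last matching gives $|N(S)|\ge|S\cap Q|-|S\setminus Q|\ge|S|/3$. The node expansion is at least $\eta/3$, and any remaining rounds cannot decrease it. □

## 4 Proof of Theorem 3.1 on the point set

Let $d$ be the largest integer with $(C_0\sqrt d)^d\le n$, so that $d=\Theta(\log n/\log\log n)$. By Lemma 2.3, we can partition $S^{d-1}$ into $N\le n$ cells of equal measure and diameter at most $1/\sqrt d$. Distribute the nodes among the cells as evenly as possible, and let $x_v$ be any point in the cell of $v$. Each cell receives at most $2n/N$ nodes. Thus the cells occupied by a set $A$ have total measure at least $|A|/(2n)$.

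For (i), let $r=\sqrt{2\ln(8/\varepsilon)/d}$. The cells occupied by $A$ have measure at least $\varepsilon/2>2e^{-dr^2/2}$, and so do those occupied by $B$. By Lemma 2.4, the two unions of cells are at distance at most $2r$. Hence some $u\in A$ and $v\in B$ satisfy
$$\|x_u-x_v\|\le2r+2/\sqrt d\le5\sqrt{\ln(8/\varepsilon)/d}.$$

For (ii), fix $v\in W$. When $d$ is large, the cells of the nodes within distance 1 of $x_v$ lie within distance $1.1$ of $x_v$. Their distance from the hemisphere opposite to $x_v$ is at least $\sqrt2-1.1>0.3$. By Lemma 2.4 they have measure at most $2e^{-d/100}$. They therefore contain at most $4ne^{-d/100}\le|W|/2$ nodes.

It follows that at least $|W|^2/4$ unordered pairs in $W$ are at distance greater than 1. Each such pair spans an angle greater than $\pi/3$, so the hyperplane orthogonal to $g$ separates it with probability greater than $1/3$. We obtain $\mathbb E\,|W^+||W^-|\ge|W|^2/12$. Since $|W^+||W^-|\le|W|\min(|W^+|,|W^-|)$, this proves (ii). □

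## 5 Proofs of Theorems 3.2 and 3.3 on families of splits

### 5.1 Proof of Theorem 3.2

For a split $f$, let $\xi_f\in\mathbb R^{U\times\{-1,0,1\}}$ have the entry $|U|^{-1/2}$ at each position $(v,f(v))$ and zeros elsewhere. A distribution on splits defines a positive semidefinite matrix $P=\mathbb E\,\xi_f\xi_f^{\mathsf T}$ of trace 1. Its entropy $\Phi(P)=-\mathrm{tr}(P\ln P)$ lies in $[0,\ln(3|U|)]$. Let $\mu(\mathcal F)$ be a distribution on $\mathcal F$ that maximizes this entropy, and let $P_i$ be the matrix of $\mu(\mathcal F_i)$.

Let $B_i$ be the adjacency matrix of the graph that has, for each $uv\in M_i$, the edges $(u,1)(v,-1)$ and $(u,-1)(v,1)$. This graph is a matching, so $B_i$ has operator norm at most 1. Moreover, $\xi_f^{\mathsf T}B_i\xi_f=2\,\mathrm{br}(f,M_i)/|U|$. Writing $\|\cdot\|_1$ for the trace norm, we get
$$\|P_i-P_{i+1}\|_1\ge\mathrm{tr}\big(B_i(P_i-P_{i+1})\big)\ge2\varepsilon.$$

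The quantum Pinsker inequality [20] states that $D(P\|P')\ge\frac12\|P-P'\|_1^2$ for positive semidefinite matrices of trace 1, where $D(P\|P')=\mathrm{tr}\,P(\ln P-\ln P')$. For $0<\lambda<1$, let $\bar P=(1-\lambda)P_i+\lambda P_{i+1}$. Then
$$\Phi(\bar P)-(1-\lambda)\Phi(P_i)-\lambda\Phi(P_{i+1})=(1-\lambda)D(P_i\|\bar P)+\lambda D(P_{i+1}\|\bar P)\ge2\lambda(1-\lambda)\varepsilon^2.$$
The matrix $\bar P$ comes from a distribution on $\mathcal F_i$, so $\Phi(\bar P)\le\Phi(P_i)$. Dividing by $\lambda$ and letting $\lambda\to0$ gives $\Phi(P_i)-\Phi(P_{i+1})\ge2\varepsilon^2$. Summing over $i$ completes the proof. □

### 5.2 Proof of Theorem 3.3

Sample $f_1,\dots,f_t$ independently from the given distribution. A fixed $\delta$-close pair is broken by at least $s$ samples with probability at most $(t\delta)^s$. By a union bound, we can fix the samples so that this happens for no $\delta$-close pair.

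Let $z(v)$ be the number of samples that vanish at $v$. Property (i) is immediate, and it implies that at most $h/256$ nodes are not light. For signs $\sigma_1,\dots,\sigma_t\in\{-1,1\}$, put $F=\sum_i\sigma_if_i$. The difference $|f_i(u)-f_i(v)|$ is 2 if $f_i$ breaks $uv$, is 1 if exactly one of the two values is zero, and is 0 otherwise. Thus (ii) holds for every choice of signs.

Each sample is balanced, so it breaks at least a $1/32$ fraction of the ordered pairs in $X^2$. Hence at least a $1/64$ fraction of these pairs are broken by at least $t/64=La^2$ samples. After discarding the pairs with a node that is not light, at least $h^2/128$ remain.

Fix a remaining pair $(u,v)$, and choose the signs uniformly at random. Among the samples that break $uv$, select $L$ disjoint blocks of $a^2$ samples each. A block contributes $2Y$ to $F(u)-F(v)$, where $Y$ is a sum of $a^2$ independent signs. Since $\mathbb EY^2=a^2$ and $\mathbb EY^4\le3a^4$, the Paley–Zygmund inequality gives $\Pr[|Y|\ge a/2]\ge3/16$. By symmetry, the block contributes at least $a$ with probability at least $3/32>1/11$.

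The contribution of the samples outside the blocks is symmetric, so it is nonnegative with probability at least $1/2$. By independence,
$$\Pr[F(u)-F(v)\ge La]\ge\tfrac12\cdot11^{-L}\ge22^{-L}.$$
Averaging over the remaining pairs gives a choice of signs that satisfies (iii). □
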